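\documentclass[onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\bM}{\mathbf M}
\newcommand{\bK}{\mathbf K}
\newcommand{\bw}{\mathbf w}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Crosstalk pins quasiperiodic switching in neural networks with dynamic synapses: the memory lifetime at small load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short-term synaptic plasticity can make a Hebbian network alternate between a stored pattern and its negative. We give a rigorous theory of this switching at positive temperature and small extensive load $\alpha=P/N$, for binary neurons with parallel updating and Tsodyks--Markram synapses. We assume that the one-pattern dynamics has a stable Diophantine cycle obeying a sign condition and a nondegeneracy condition. At zero load, such a cycle is only neutrally stable towards each of the other memories. We prove that crosstalk pins it. The time needed for another memory to acquire a fixed small overlap is $\exp[(\Gamma+o(1))N\alpha^{2/3}]$, as $N\to\infty$ and then $\alpha\to0$, with an explicit constant $\Gamma>0$. In this regime, storing more patterns makes each of them last longer. We verify the assumptions on a set of temperatures of positive measure near the onset of switching, for almost every recovery time in an explicit range, both with pure depression and with slowly decaying facilitation.
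\end{abstract}
\maketitle

\section{Introduction}

When the links of a cooperative system respond to the activity of its units, order need not be static. Autoassociative neural networks with short-term synaptic depression and facilitation \cite{tpm} are a well-known example. Besides the memory and paramagnetic phases of the Hopfield model \cite{ags}, they have a switching phase, in which a recalled pattern exhausts the synapses that sustain it and is replaced by its negative or by another pattern \cite{pantic,torres07}. This phase is usually regarded as one in which memories have lost their stability.

For finitely many patterns, switching is described by sublattice mean-field equations, whose bifurcations have been studied in detail \cite{pantic,torres07,igarashi,otsubo,katori}. Much less is known at nonzero load $\alpha=P/N$. Mejias, Hernandez-Gomez and Torres \cite{source} obtained the memory phase in the $(T,\alpha)$ plane from simulations and an approximate theory of fixed points, and they left open the extension of the theory to switching. At extensive load, oscillations have been reported in spurious states \cite{murata}, and a dynamical mean-field theory has been derived for the related latching Potts networks \cite{basu}. Rigorous results cover static Hebbian networks at small load \cite{newman,bg} and homogeneous populations with depressing synapses \cite{cls}. To our knowledge, none of these works determines whether a switching network with extensively many patterns retains the identity of a cued memory, or for how long.

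Here we answer both questions at small load for the model of Ref.~\cite{source}, at temperatures where the one-pattern switching is stable, quasiperiodic with a Diophantine frequency, and satisfies two explicit conditions. Without crosstalk, nothing holds the network at the cued memory, because a continuum of oscillating states leads from it to every other memory. Crosstalk lifts this degeneracy and creates a well around the memory. We locate the bottom of the well and prove matching upper and lower bounds on the logarithm of the escape time, which scales as $N\alpha^{2/3}$. We then verify the assumptions for a set of temperatures of positive measure near the onset of switching.

Several ingredients have precedents. Binary patterns are known to be marginal in oscillator memories \cite{aonishi,nishikawa}. Quenched fluctuations are known to drive a neutral phase \cite{lucon}. Hanai \cite{hanai} has argued that noise or disorder can select among accidentally degenerate orbits, a dynamical version of order by disorder. Our proof uses phase reduction \cite{kuramoto} and the Freidlin--Wentzell approach to exit times \cite{fw}. Both have to be carried out with extensively many neutral directions, for a process that has no energy function.

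\section{The model}

The network has $N$ neurons $s_i\in\{0,1\}$ and stores $P=\alpha N$ patterns (we ignore rounding). We write the patterns as independent uniform signs $\xi_i^\mu=\pm1$, with $\xi_i=(\xi_i^1,\dots,\xi_i^P)$. The weights are $N^{-1}\xi_i\cdot\xi_j$ for $i\ne j$, and the threshold of a neuron is half the sum of its weights. The synapses obey
\begin{equation}
\begin{split}
x_j(t+1)&=x_j(t)+\frac{1-x_j(t)}{\tau_{rec}}-Uu_j(t)x_j(t)s_j(t),\\
u_j(t+1)&=u_j(t)+\frac{1-u_j(t)}{\tau_{fac}}+(1-Uu_j(t))s_j(t),
\end{split}\label{tm}
\end{equation}
with $0<U\le1$ and $\tau_{rec},\tau_{fac}>1$. Pure depression means $u_j\equiv1$. The synaptic outputs and their overlaps with the patterns are
\[
Y_j(t)=2x_j(t)u_j(t)s_j(t)-1,\qquad M(t)=\frac1N\sum_j\xi_jY_j(t)\in\mathbb R^P .
\]
The parallel dynamics at temperature $T=1/\beta>0$ then reads
\begin{equation}
s_i(t+1)=1\quad\text{if and only if}\quad \zeta_i(t)\le \xi_i\cdot M(t)-\alpha Y_i(t),\label{dyn}
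\end{equation}
where the $\zeta_i(t)$ are independent, with distribution function $p(y)=(1+\tanh\beta y)/2$. This is exactly the model of Ref.~\cite{source}. We write $|\cdot|$ for the Euclidean norm, $e_\mu$ for the basis vectors of $\mathbb R^P$, and $M_\perp=(M_2,\dots,M_P)$.

The ranges $0\le x\le1$ and $1\le u\le1/U$ are invariant, and each line of Eq.~(\ref{tm}) contracts its own variable. Hence $Y(t+1)$ is a bounded function of the spikes $s(t+1-k)$, $k\ge0$, and the $k$th spike affects it by at most $C\rho^k$ with $\rho<1$. For a field history $h=(h_k)_{k\ge0}$, let $\cF(h)$ be the mean of this function when the spikes are independent with probabilities $p(h_k)$. Put $\cG(h)=[\cF(h)-\cF(-h)]/2$. The mean-field dynamics with one pattern is the map
\[
\cT(h)=(\cG(h),h_0,h_1,\dots).
\]
We use the norm $\|h\|^2=\sum_k\lambda^{2k}h_k^2$. Since $|\partial_{k_1}\cdots\partial_{k_j}\cF|\le C_j\rho^{\max_l k_l}$, the function $\cF$ has any prescribed number of bounded derivatives if $\lambda<1$ is close enough to $1$. We fix such a $\lambda$. Primes denote derivatives, and smooth means $C^{10}$.

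\section{Results}

Let $\mathcal D(\gamma_0)$ be the set of angles $\Omega$ with $|e^{ik\Omega}-1|\ge\gamma_0k^{-2}$ for all $k\ge1$. We say that the one-pattern dynamics has a \emph{switching cycle} if the following two conditions hold.

\begin{itemize}
\item[(H1)] There are $\gamma_0>0$, $\Omega\in\mathcal D(\gamma_0)$ and a smooth function $m$ with $m(\theta+\pi)=-m(\theta)$, such that $K(\theta)=(m(\theta-k\Omega))_{k\ge0}$ satisfies $\cT(K(\theta))=K(\theta+\Omega)$.
\item[(H2)] The cycle is linearly stable: there is a smooth family of linear functionals $\psi(\theta)$ with $\psi(\theta)K'(\theta)=1$ and $\|(\cT^j)'(K(\theta))-K'(\theta+j\Omega)\psi(\theta)\|\le C\rho^j$ for some $\rho<1$.
\end{itemize}

The phase response of the cycle is $Z(\theta)=\psi(\theta+\Omega)\iota$, where $\iota=(1,0,0,\dots)$. Writing $\langle\cdot\rangle$ for the average over $\theta$, we define
\begin{equation}
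\kappa=\langle Z\,\cG(K)\rangle,\qquad c=\langle Z\,\cG''(K)[K',K'']\rangle,\qquad
2D=\lim_{j\to\infty}\frac1j\,{\rm Var}\sum_{t=0}^{j-1}Z(\theta+t\Omega)Y(t+1).\label{const}
\end{equation}
In the last expression, $Y$ is the output of a single neuron driven by the field $m(\theta+t\Omega)$. The limit exists and is positive (see Appendix). None of the three constants involves the load.

To cue pattern 1, we replace the field in Eq.~(\ref{dyn}) by $\xi_i^1h(t)$ for $t<0$, and we set $M(t)=h(t)e_1$ at those times. The cue $h$ may be any bounded history whose orbit under $\cT$ converges to the cycle. The \emph{lifetime} of the memory is
\[
\tau=\min\{t\ge0:\ |M_\perp(t)|\ge\delta\}.
\]
The crosstalk vector is $g=N^{-1}\sum_i\xi_i^1\xi_{i\perp}$. Its norm is close to $\sqrt\alpha$.

\begin{theorem}\label{main}
Assume (H1), (H2), $c>0$ and $\kappa\ne0$, and put
\[
\Gamma=\frac{3\,|\kappa|^{4/3}}{4\,c^{1/3}D}.
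\]
Fix a cue and a sufficiently small $\delta>0$. For every $\gamma>0$ there are $\alpha_0,C_\gamma,\gamma'>0$ such that, for each fixed $\alpha\in(0,\alpha_0)$, the following statements hold with probability tending to one as $N\to\infty$.
\begin{itemize}
\item[(a)] The lifetime satisfies
\begin{equation}
e^{(\Gamma-\gamma)N\alpha^{2/3}}\le\tau\le e^{(\Gamma+\gamma)N\alpha^{2/3}}.\label{life}
\end{equation}
\item[(b)] There are phases $\theta_t$, with $|\theta_{t+1}-\theta_t-\Omega|\le\gamma$, such that $|M(t)-m(\theta_t)e_1|\le C_\gamma\alpha^{1/6}$ for all $C_\gamma\alpha^{-1/3}\le t\le e^{(\Gamma-\gamma)N\alpha^{2/3}}$. For $C_\gamma\alpha^{-1/3}\le t\le e^{\gamma'N\alpha^{2/3}}$, moreover,
\begin{equation}
\Big|M_\perp(t)-\Big(\frac{\kappa}{c\alpha}\Big)^{1/3}m'(\theta_t)\,g\Big|\le\gamma\alpha^{1/6}.\label{pin}
\end{equation}
\item[(c)] The escape is towards a single memory: $|M_\perp(\tau)-M_\nu(\tau)e_\nu|\le\gamma$ for some $\nu\ge2$.
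\end{itemize}
The conclusions are unchanged if the temperature of the network differs from $T$ by at most $\alpha$.
\end{theorem}

At small load, doubling the number of patterns therefore multiplies $\ln\tau$ by approximately $2^{2/3}$. By Eq.~(\ref{pin}), the other overlaps follow the derivative of the retrieved one. The interference parameter $|M_\perp|^2/\alpha$, which stays bounded in the static memory phase \cite{ags}, is here of order $\alpha^{-2/3}$.

The mechanism is the following. In mean field with two patterns, the neurons with $\xi_i^1=\xi_i^\nu$ do not interact with those with $\xi_i^1=-\xi_i^\nu$. The two groups can thus oscillate with arbitrary phases $\theta\pm\phi_\nu$, which interpolate between pattern 1 (at $\phi_\nu=0$) and pattern $\nu$ (at $\phi_\nu=\pi/2$). With $P$ patterns there are $P-1$ such angles. In a sense made precise in Lemma~\ref{block}, they obey
\begin{equation}
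\dot\phi_\nu=\kappa g_\nu-c\,\phi_\nu\sum_{\mu\ne1,\nu}\phi_\mu^2+\sqrt{2D/N}\times\text{white noise}.\label{eff}
\end{equation}
The cubic force vanishes on the axes, which are flat valleys leading to the other memories. The crosstalk is spread over all coordinates, so it hardly tilts any valley. It pushes the state away from all of them, and balances the cubic force at $|\phi|\sim\alpha^{1/6}$. The resulting well has depth $D\Gamma\alpha^{2/3}$ below the valleys.

The next result shows that the assumptions are met by the synapses of Eq.~(\ref{tm}).

\begin{theorem}\label{onset}
Fix $U\in(0,1]$ and consider one of two cases:
\begin{itemize}
\item[(i)] pure depression, with $U\tau_{rec}(\tau_{rec}-1)>2$;
\item[(ii)] depression and facilitation, with $\tau_{rec}$ in a compact subinterval of $(2,\infty)$ and $\tau_{fac}$ fixed and sufficiently large.
\end{itemize}
Then the paramagnetic state of $\cT$ undergoes a supercritical Neimark--Sacker bifurcation at a temperature $T_H$, for almost every such $\tau_{rec}$. Every interval $(T_H-r,T_H)$ contains a set of temperatures of positive measure at which (H1) and (H2) hold, $c>0$ and $\kappa<0$. In the two cases, respectively,
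\[
T_H=\frac{1-1/\tau_{rec}}{1+U\tau_{rec}/2},\qquad \lim_{\tau_{fac}\to\infty}T_H=\frac1U\,\frac{1-1/\tau_{rec}}{1+\tau_{rec}/2}.
\]
\end{theorem}

With facilitation, the factor $1/U$ found in Ref.~\cite{source} for static retrieval thus reappears for switching memories. For small $U$, they can be stored extensively at temperatures above the Hopfield value $T_c=1$.

\section{Discussion}

Under the assumptions of Theorem~\ref{main}, the switching phase is itself a memory phase. The network keeps reversing the sign of the cued pattern, but it retains the identity of that pattern for a time exponential in $N$. The barrier that protects the memory is created by the other memories, and its height per neuron vanishes with the load. Simulations with a few patterns may therefore give a misleading picture of how readily a large network moves among its memories.

The results have three limitations. They concern small load, and do not locate the load at which retrieval ends. They follow an escape until a second memory has acquired the fixed overlap $\delta$, and not beyond. Finally, they do not cover temperatures at which the oscillation locks to a rational multiple of the update frequency, and the assumptions have been verified only near $T_H$. Farther from the onset, checking them requires only the one-pattern dynamics.

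\section{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The constants $C$ and $\rho<1$ may change from line to line, but never depend on $N$ or $P$. Standard facts on nets, sub-Gaussian variables and random matrices can be found in Ref.~\cite{versh}.

\subsection{The constants of the cycle}

Condition (H2) determines $\psi$ uniquely and implies $\psi(\theta+\Omega)\cT'(K(\theta))=\psi(\theta)$. Since $\cG$ is odd, uniqueness gives $Z(\theta+\pi)=-Z(\theta)$. Iterating the identity, the value of $\psi(\theta)$ on the $j$th basis sequence is
\begin{equation}
\sum_{k\ge0}Z(\theta+k\Omega)\,\partial_{j+k}\cG(K(\theta+k\Omega)).\label{adj}
\end{equation}
Hence $Z\not\equiv0$. For $j=0$ the sum equals $Z(\theta-\Omega)$.

The covariances in Eq.~(\ref{const}) are continuous in $\theta$ and decay exponentially with the lag. By equidistribution, the limit $D$ exists uniformly in $\theta$. The shift $\theta\to\theta+\pi$ shows that it is the same for the fields $m$ and $-m$. Let $S$ be the sum in Eq.~(\ref{const}). Bessel's inequality for the independent spikes, together with $p'=2\beta p(1-p)$, gives ${\rm Var}\,S\ge T^2\sum_t(\partial\E S/\partial h(t))^2$. Averaging over the fields $\pm m$ and using Eq.~(\ref{adj}), we obtain $2D\ge T^2\langle Z^2\rangle>0$.

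\subsection{Reduction to the neutral angles}

Let $\bM_t=(M(t-k))_{k\ge0}$, with norm $\|\bM\|^2=\sum_k\lambda^{2k}|M_k|^2$. Operators on scalar histories act on each of the $P$ components, with unchanged norm. Let $\eta=(1,\eta_2,\dots,\eta_P)$ have independent uniform signs. We define the mean field $\cH$ and the forcing $f_t$ by
\begin{equation}
\cH(\bM)=\E[\xi_i\cF(\xi_i\cdot\bM)]=\E[\eta\,\cG(\eta\cdot\bM)],\qquad M(t+1)=\cH(\bM_t)+f_t,\label{forced}
\end{equation}
where the expectations are taken at fixed $\bM$. For $\Theta=(\theta,\phi)\in\mathbb R\times\mathbb R^{P-1}$, put $\bK(\Theta)=\E[\eta K(\eta\cdot\Theta)]$. By the H\"older and Khintchine inequalities, the derivatives of $\cH$ and $\bK$ are bounded independently of $P$. At a history $he_1$, the derivative of $\cH$ acts componentwise as $\cG'(h)$.

Define
\[
Q(\phi)=|\phi|^4-\sum_\nu\phi_\nu^4,\qquad b_\nu(\phi)=\tfrac14\partial_\nu Q=\phi_\nu(|\phi|^2-\phi_\nu^2),\qquad v^2=|\phi|^2-\max_\nu\phi_\nu^2 .
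\]
Thus $v$ is the distance from $\phi$ to the nearest axis. All coordinates except a largest one satisfy $\phi_\nu^2\le|\phi|^2/2$, which gives
\begin{equation}
|\phi|^2v^2\le Q\le2|\phi|^2v^2,\qquad \tfrac12|\phi|^2v\le|b|\le2|\phi|^2v .\label{geom}
\end{equation}

\begin{lemma}\label{nf}
Near the cycle $\{K(\theta)e_1\}$ there are functions $\Theta(\bM)=(\theta,\phi)$, Lipschitz uniformly in $P$, with the following property. Let $M$ solve Eq.~(\ref{forced}) for $t\ge t_0$ with an arbitrary forcing. Let $\bar f_{t_0-1}$ be the distance from $\bM_{t_0}$ to the cycle, and put $\bar f_t=\rho\bar f_{t-1}+|f_t|$ and $b_t=b(\phi_t)$. As long as $|\phi_t|$ and $\bar f_t$ stay below a small constant $\delta_0$,
\begin{gather}
\|\bM_t-\bK(\Theta_t)\|\le C(|b_t|+\bar f_{t-1}),\qquad |\Theta_{t+1}-\Theta_t-\Omega e_1|\le C(|b_t|+\bar f_t),\label{tube}\\
\phi_{t+1}-\phi_t=-c\,b_t+Z(\theta_t)f_{t\perp}+O\big((|\phi_t|+\bar f_t)(|b_t|+\bar f_t)\big).\label{normal}
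\end{gather}
If $\bar f_t\le F$ from a time $t_1$ on, with $F$ small, then $|b_t|\le C\max(F,|b_{t_1}|)$ for $t\ge t_1$, and $|b_t|\le CF$ for $t\ge t_1+F^{-3}$.
\end{lemma}

\begin{proof}
We first compute the defect $d(\Theta)=\cH(\bK(\Theta))-\E[\eta\,m(\Omega+\eta\cdot\Theta)]$. If $\phi$ lies on an axis, then $\eta\cdot\bK(\Theta)=K(\eta\cdot\Theta)$, because every function of one sign is affine. So $d$ vanishes on the axes. Reversing $\phi_\nu$ reverses $d_\nu$ and preserves the other components, and permuting the $\phi_\nu$ permutes the $d_\nu$. The Taylor polynomial of $d$ of degree three in $\phi$ is therefore a multiple of $(0,b(\phi))$. The coefficient of $\phi_2\phi_3^2$ in $d_2$ is
\[
\tfrac12\big(\cG'K'''+\cG''[K',K'']+\cG'''[K',K',K']-m'''(\theta+\Omega)\big)=-\cG''[K',K''],
\]
as one sees by differentiating $\cG(K(\theta))=m(\theta+\Omega)$ three times. The Taylor remainder vanishes on the axes and has derivative $O(|\phi|^3)$, so it is $O(|\phi|^3v)$. By Eq.~(\ref{geom}),
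\begin{equation}
d(\Theta)=-\cG''(K)[K',K'']\,(0,b(\phi))+O(|\phi||b|).\label{defect}
\end{equation}

The implicit function theorem gives coordinates $\bM=\bK(\Theta)+\bw$ with $\psi(\theta)\bw=0$, with bounds independent of $P$. The derivative of $\bM\mapsto\Theta$ at $\bK(\Theta)$ is $\psi(\theta)+O(|\phi|)$. Put $y=\|\bw_t\|+|b_t|+|f_t|$. Up to errors $O((|\phi_t|+y)y)$, one step of the dynamics gives
\begin{align*}
\bM_{t+1}&=\bK(\Theta_t+\Omega e_1)+\cT'\bw_t+\iota(d+f_t),\\
\Theta_{t+1}&=\Theta_t+\Omega e_1+Z(\theta_t)(d+f_t),\\
\bw_{t+1}&=\cT'\bw_t+O(|b_t|+|f_t|),
\end{align*}
where $\cT'=\cT'(K(\theta_t))$. By (H2), there are equivalent Hilbert norms, smooth in $\theta$, in which $\cT'$ strictly contracts $\ker\psi$. Also $|b_{t+1}-b_t|\le C\delta_0^2y$. In these norms, for $C_*$ large and then $\delta_0$ small,
\[
\|\bw_{t+1}\|-C_*|b_{t+1}|\le\rho\,(\|\bw_t\|-C_*|b_t|)+C|f_t| .
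\]
This proves Eq.~(\ref{tube}). With Eq.~(\ref{defect}), it also proves Eq.~(\ref{normal}) with $c$ replaced by $c(\theta_t)$, where $c(\theta)=Z\cG''[K',K'']$. Since $\Omega$ is Diophantine, Fourier series give a $C^2$ solution of $\chi(\theta+\Omega)-\chi(\theta)=c(\theta)-c$. We now replace $\phi$ by $\phi+\chi(\theta)b(\phi)$ and keep the name $\phi$. This turns $c(\theta_t)$ into $c$. It changes $b$ by $O(|\phi|^2|b|)$ and preserves the error bounds.

For the last assertion, let $J=|\phi|^2Q$. By Eq.~(\ref{geom}), $J$ is comparable to $|b|^2$. Since $Q=\phi\cdot b$, we have $\nabla J\cdot b\ge4|\phi|^2|b|^2$ and $|\nabla J|\le6|\phi|^2|b|$, and the Hessian of $J$ is $O(|\phi|^4)$. If $|b_t|\ge C'F$ with $C'$ large, Eq.~(\ref{normal}) gives
\[
J_{t+1}-J_t\le-c|\phi_t|^2|b_t|^2\le-F^{8/3}/C .
\]
Otherwise $|b_{t+1}|\le CF$. Both claims follow.
\end{proof}

\subsection{Uniform control of crosstalk and noise}

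From now on,
\[
\eps=\alpha^{1/6},\qquad \cN=N\eps^4,\qquad \ell=\lceil\ln^2\alpha\rceil,\qquad n=\lceil\eps^{-3/2}\rceil,\qquad \omega=n\eps^2 .
\]
We write $A\lesssim B$ for $A\le\ell^CB$. The symbol $o(1)$ refers to $\alpha\to0$, with $N$ large given $\alpha$. ``With high probability'' refers to $N\to\infty$ at fixed $\alpha$. Note that $\rho^\ell$ is smaller than every power of $\eps$, and that $P=o(\cN\omega)$.

With high probability the patterns satisfy
\begin{equation}
\begin{gathered}
\Big\|\frac1N\sum_i\xi_i\xi_i^{\sf T}-I\Big\|=o(1),\qquad \sup_{|e|=1}\frac1N\sum_i(\xi_i\cdot e)^2\,1\{|\xi_i\cdot e|>\ell\}=o(1),\\
|g|=(1+o(1))\eps^3,\qquad\max_\nu|g_\nu|\le\alpha,\qquad \Big|\frac1N\sum_i\xi_i\Big|\le2\eps^3 .
\end{gathered}\label{pat}
\end{equation}
For the second bound, the first one shows that at most $2N/\ell^2$ indices contribute. One then takes a union bound over such index sets and over a net of the sphere, using $\E e^{(\xi_i\cdot e)^2/4}\le\sqrt2$. The other bounds are standard. In particular $|M(t)|$ is bounded. We call a history \emph{admissible} if $\sup_k|M_k|\le C_0$, where $C_0$ exceeds by $1$ the bounds on $M(t)$, on the cue and on $m$.

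Let $Y_i^t(\bM)$ be the output produced by the spikes $1\{\zeta_i(t-k)\le\xi_i\cdot M_k\}$, $k\ge0$, and put
\[
R_t(\bM)=\frac1N\sum_i\xi_iY_i^t(\bM)-\cH(\bM).
\]

\begin{lemma}\label{unif}
There are random variables $\cE_t\in[\eps^3,1]$, given by one fixed function of the patterns and of $(\zeta(t-k))_{0\le k<\ell}$, with $\E e^{N\cE_t^2}\le e^{P\ell^3}$. On the event (\ref{pat}), every admissible $\bM$ satisfies
\begin{equation}
|R_t(\bM)|\lesssim\cE_t,\qquad |f_t-R_t(\bM)|\lesssim\cE_t\|\bM_t-\bM\|^{1/2}+\cE_t^2 .\label{mod}
\end{equation}
In particular $|f_t|\lesssim\cE_t$.
\end{lemma}

\begin{proof}
Discarding the spikes with $k\ge\ell$ costs $O(\rho^\ell)$. Take an $\alpha^2$-net for each of $M_0,\dots,M_{\ell-1}$, and a $\frac12$-net of unit vectors $e$. There are at most $e^{P\ell^2}$ net triples $(\bM,\bM',e)$. For a fixed triple, the neurons are independent under the joint law of patterns and noise. For $\eps^3\le z\le1$, each of the following inequalities fails with probability at most $2e^{-2Nz^2}$:
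\begin{gather*}
|e\cdot R_t(\bM)|\le Cz,\qquad |e\cdot(R_t(\bM)-R_t(\bM'))|\le C(z\|\bM-\bM'\|^{1/2}+z^2),\\
\frac1N\#\Big\{i:\min_{k<\ell}|\zeta_i(t-k)-\xi_i\cdot M_k|\le 4\alpha/U\Big\}\le C\ell z^2,\qquad \frac1N\sum_i(|\xi_i\cdot e|-\ell)_+\le Cz^2 .
\end{gather*}
The first is the sub-Gaussian tail bound. The second is Bernstein's inequality, since the $j$th absolute moment of a summand is at most
\[
C^j\sum_k\rho^k\,\E\big[|\xi_i\cdot e|^j|\xi_i\cdot(M_k-M'_k)|\big]\le C^jj!\,\|\bM-\bM'\| .
\]
The third is a binomial tail bound. The fourth follows from $\E\exp(|\xi_i\cdot e|-\ell)_+\le e^{\alpha}$.

Let $\cE_t$ be the least $z$ for which all these inequalities hold. If there is none, put $\cE_t=1$, in which case Eq.~(\ref{mod}) is trivial. A union bound and integration of the tail give the exponential moment.

Now replace an arbitrary admissible history by its nearest net point. For the actual dynamics, also drop the term $\alpha Y_i$ in Eq.~(\ref{dyn}). By Eq.~(\ref{pat}), the fields change by more than $4\alpha/U$ on at most a fraction $C\ell\alpha^2$ of the neurons. By the third inequality, only a fraction $C\ell\cE_t^2$ of the neurons change any spike. By the fourth, the overlap vector changes by at most $C\ell^2\cE_t^2$. The first two inequalities now give Eq.~(\ref{mod}).
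\end{proof}

If the network runs at an inverse temperature $\beta'=\beta+O(\alpha)$, we replace $M$ by $(\beta'/\beta)M$. This changes the cue and $f_t$ by $O(\alpha)$, and Eq.~(\ref{mod}) still holds because $\cE_t^2\ge\alpha$. The proof below therefore covers the last sentence of Theorem~\ref{main}.

We use Lemma~\ref{unif} in two ways.

\emph{Typical times.} For each $\nu$, take an $\alpha^2$-net of the admissible histories supported on the coordinates $\{1,\nu\}$. Its size does not depend on $N$. Call $t$ typical if $\cE_t\le\ell^2\eps^3$ and if, on each of these nets, $|R_t|\le C\eps^3$ and the components $1$ and $\nu$ of $R_t$ are at most $\alpha$ in modulus. Sub-Gaussian bounds show that a given time is typical with high probability. Let $\Delta_t^\nu$ be the norm of the components of $\bM_t$ outside $\{1,\nu\}$. At a typical time, Eq.~(\ref{mod}) gives
\begin{equation}
|f_t|\le C\eps^3+\ell^C\eps^3(\Delta_t^\nu)^{1/2},\qquad |f_{t,1}|+|f_{t,\nu}|\lesssim\eps^3(\Delta^\nu_t)^{1/2}+\eps^6 .\label{typ}
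\end{equation}
By Markov's inequality, we may fix patterns for which Eq.~(\ref{pat}) holds, $\E e^{N\cE_t^2}\le e^{2P\ell^3}$, and a given time is typical with high probability. All probabilities below refer to the noise alone. Given the past at a stopping time $t_1$, any $N$-independent number of times from $t_1+\ell$ on are all typical with high probability, uniformly in that past.

\emph{All times.} Let $\tau_*$ be the first $t\ge0$ with $\sum_{s=t-n}^{t-1}\cE_s^2>\ell^2\eps^4$. The sum splits into $\ell$ sums of independent terms. So for each $t$ this event has probability at most $\ell\exp(2nP\ell^3-\ell\cN)$. Hence, with high probability,
\begin{equation}
\tau_*>e^{\ell\cN/2}.\label{bad}
\end{equation}

We next treat the cue. By Lemma~\ref{nf} with $P=1$, its orbit under $\cT$ approaches an orbit on the cycle exponentially fast. By (H2), the products of derivatives along it are bounded. With high probability $|f_t|\lesssim\eps^3$ for $-1\le t\le\ell$. By induction, $\bM_t$ then stays within distance $\lesssim\eps^3$ of this orbit up to time $\ell$. We start Lemma~\ref{nf} at $t_0=\ell$, where the distance to the cycle is $\lesssim\eps^3$.

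Put $\bar\tau=\min(\tau,\tau_*)$. Before $\bar\tau$, the forcing is $\lesssim\eps^2$ and $\|\bM_{t\perp}\|\le C\delta$, so that $|\phi_t|\le C\delta$. For small $\delta$, Lemma~\ref{nf} thus keeps applying. It gives $|b_t|\lesssim\eps^2$, and then $v\lesssim\eps^{2/3}$ by Eq.~(\ref{geom}). If $\nu$ is the nearest axis, we obtain
\begin{equation}
\Delta_t^\nu\le C(v+|b_t|+\bar f_{t-1})\lesssim\eps^{2/3}.\label{apriori}
\end{equation}
This also holds at $t=\tau$ if $\tau<\tau_*$, so part (c) will follow from part (a) and Eq.~(\ref{bad}). By Eq.~(\ref{typ}), it also shows that $|f_t|\le C\eps^3$ at typical times before $\bar\tau$.

\subsection{The slow dynamics}

Put $\Phi=\phi/\eps$, $\hat g=g/\eps^3$, and
\[
V(\Phi)=\frac c4Q(\Phi)-\kappa\,\hat g\cdot\Phi,\qquad \Phi^*=(\kappa/c)^{1/3}\hat g .
\]
Fix a large number $L$, independent of $\alpha$.

\begin{lemma}\label{block}
Condition on the past at a stopping time $t_1\in[t_0,\bar\tau)$ with $|\Phi_{t_1}|\le3L$. There is a random vector $W$ such that, unless $\tau_*\le t_1+n$, the variable $\Phi$ moves by $o(1)$ during the next $n$ steps and
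\begin{equation}
\Phi_{t_1+n}-\Phi_{t_1}=-\omega\nabla V(\Phi_{t_1})+W+o(\omega).\label{euler}
\end{equation}
For every vector $a$ we have $\ln\E e^{\cN a\cdot W}\le C\cN\omega|a|^2$. Uniformly for bounded $a$,
\begin{equation}
\ln\E e^{\cN a\cdot W}=\cN\omega(D+o(1))|a|^2 .\label{mgf}
\end{equation}
\end{lemma}

\begin{proof}
Over the block $\sum\cE_t^2\lesssim\eps^4$. By Cauchy--Schwarz, $\sum\cE_t$ and $\sum\bar f_t$ are $\lesssim\eps^{5/4}$. By Eq.~(\ref{tube}) and induction, $\phi_t$ and $\theta_t-t\Omega$ move by $\lesssim\eps^{5/4}$. Put $\vartheta_t=\theta_{t_1}+(t-t_1)\Omega$. Then $\|\bM_t-K(\vartheta_t)e_1\|\lesssim\eps$.

We sum Eq.~(\ref{normal}) over the block. Each of the following changes costs $\lesssim\eps^{7/4}$, which is $o(\eps\omega)$:
\begin{itemize}
\item dropping the error term, and replacing $b_t$ by $b_{t_1}$;
\item replacing $Z(\theta_t)f_t$ by $Z(\vartheta_t)R_t(K(\vartheta_t)e_1)$, by Eq.~(\ref{mod});
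\item dropping the first $\ell$ forcing terms, and discarding spikes older than $\ell$ steps in the others.
\end{itemize}
Since $\cH(K(\vartheta_t)e_1)_\perp=0$, the forcing that remains is
\[
\frac1N\sum_i\xi_{i\perp}S_i,\qquad S_i=\sum_{t=t_1+\ell}^{t_1+n-1}Z(\vartheta_t)\,Y_i^t(K(\vartheta_t)e_1).
\]
Given the past, the $S_i$ are independent, and the law of $S_i$ depends on $i$ only through $\xi_i^1$.

The even part of $\cF$, evaluated on $K(\theta)$, has period $\pi$, whereas $Z(\theta+\pi)=-Z(\theta)$. Their product averages to zero. By equidistribution, $\E S_i=n[(\kappa+o(1))\xi_i^1+o(1)]$, with errors that do not depend on $i$. By Eq.~(\ref{pat}), the mean forcing is $n(\kappa g+o(\eps^3))$. This proves Eq.~(\ref{euler}) with $W=(N\eps)^{-1}\sum_i\xi_{i\perp}(S_i-\E S_i)$.

Each spike affects $S_i$ by at most $C$, so $0\le\ln\E e^{y(S_i-\E S_i)}\le Cny^2$ for all $y$. The variance of $S_i$ is $(2D+o(1))n$. Hence this logarithm equals $(D+o(1))ny^2$ when $ny^2=o(1)$. Take $y=\eps^3a\cdot\xi_{i\perp}$ and sum over $i$. By Eq.~(\ref{pat}), the indices with $|a\cdot\xi_{i\perp}|>\ell|a|$ are negligible, and both claims on $W$ follow.
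\end{proof}

Two consequences will be used. First, Gaussian linearization gives, for every fixed $C'$,
\begin{equation}
\E e^{C'\cN|W|^2}\le(1-CC'\omega)^{-P/2}=e^{o(\cN\omega)}.\label{square}
\end{equation}
Second, for bounded $a$,
\begin{equation}
\Pb\big(|W-2D\omega a|\le o(\omega)\big)\ge e^{-\cN\omega(D|a|^2+o(1))},\label{tilt}
\end{equation}
and for $a=0$ this event has high probability. Indeed, tilt the law by $e^{\cN a\cdot W}$. By Eq.~(\ref{mgf}), the projection of $W-2D\omega a$ on a unit vector then exceeds $2Dr\omega$ with probability at most $e^{-\cN\omega(Dr^2-o(1))}$. A $\frac12$-net of the sphere has $e^{o(\cN\omega)}$ points. If $r\to0$ slowly enough, the event therefore has high probability under the tilted law. Undoing the tilt gives Eq.~(\ref{tilt}).

We also need three properties of $V$. They use $|\hat g|=1+o(1)$ and $\max_\nu|\hat g_\nu|=o(1)$.

(V1) Direct calculation gives $V(\Phi^*)=-D\Gamma+o(1)$ and $\nabla V(\Phi^*)=o(1)$. The Hessian at $\Phi^*$ is $c(|\Phi^*|^2I+2\Phi^*\Phi^{*\sf T})+o(1)$, which is uniformly positive.

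(V2) For fixed $r>0$, $|\nabla V|$ is bounded below on the set $|\Phi|\le3L$, $|\Phi-\Phi^*|\ge r$. To see this, suppose $\nabla V=o(1)$. Then $|b|\to|\kappa|/c$, so $v$ is bounded below. Hence $|\Phi_\nu|\le|b_\nu|/v^2=o(1)$ for every $\nu$. It follows that $c|\Phi|^2\Phi=\kappa\hat g+o(1)$, that is, $\Phi=\Phi^*+o(1)$.

(V3) For $L\le|\Phi|\le3L$, Eq.~(\ref{geom}) gives $V\ge\frac c4L^2v^2-|\kappa|v-o(1)\ge-\kappa^2/(cL^2)-o(1)$.

\subsection{Pinning and the lower bound on the lifetime}

Fix a small $r>0$, and observe the process every $n$ steps from $t_0$. It starts at $\Phi=o(1)$. By Eqs.~(\ref{euler}) and (\ref{tilt}) with $a=0$, and Gronwall's inequality, it follows $y(s)\hat g$ on bounded intervals of the slow time $s=\eps^2t$, with high probability. Here $\dot y=\kappa-cy^3$ and $y(0)=0$. So it enters the ball $|\Phi-\Phi^*|\le r$ within $O(\eps^{-2})$ steps.

By Eq.~(\ref{euler}), the increment of $V$ over a block is at most
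\[
-\omega|\nabla V|^2+\nabla V\cdot W+C_L|W|^2+o(\omega).
\]
Fix $0<\beta_1<1/D$ and $p_1>1$ with $p_1\beta_1D<1$. By H\"older's inequality and Eqs.~(\ref{mgf}) and (\ref{square}), one block multiplies $e^{\beta_1\cN V}$ on average by at most
\[
\exp\big\{\cN\omega\,[-\beta_1(1-p_1\beta_1D)|\nabla V|^2+o(1)]\big\},
\]
if the process is killed at $\tau_*$. By (V2), the killed process $e^{\beta_1\cN V}$ is a supermartingale while $|\Phi|\le L$ and $|\Phi-\Phi^*|>r$.

Each excursion from the ball starts at $V\le-D\Gamma+Cr^2+o(1)$. By (V3) and optional stopping, it reaches $|\Phi|\ge L$ before returning, and before $\tau_*$, with probability at most
\[
\exp\big\{-\beta_1\cN\,[D\Gamma-Cr^2-\kappa^2/(cL^2)-o(1)]\big\}.
\]
Take $\beta_1$ close to $1/D$, $L$ large and $r$ small. A union bound over starting times and Eq.~(\ref{bad}) show that $|\Phi|\le L+1$ until time $e^{(\Gamma-\gamma)\cN}$, with high probability. During this time, Eq.~(\ref{tube}) gives
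\[
M(t)=m(\theta_t)e_1+\eps\,m'(\theta_t)\Phi_t+o(\eps),\qquad \theta_{t+1}-\theta_t=\Omega+o(1).
\]
This proves the lower bound in (a) and the first claim of (b).

For Eq.~(\ref{pin}), apply the same argument to the exit from a ball of small fixed radius $r'\gg r$ around $\Phi^*$. By (V1), $V$ exceeds $V(\Phi^*)$ by at least $r'^2/C$ on its boundary. This completes (b).

\subsection{The upper bound on the lifetime}

Condition on the past at a stopping time $t_1\in[t_0,\bar\tau)$. We will show that
\begin{equation}
\Pb(\bar\tau\le t_1+4\eps^{-10})\ge e^{-(\Gamma+\gamma/2)\cN}.\label{attempt}
\end{equation}
Repeated attempts then give $\bar\tau\le e^{(\Gamma+\gamma)\cN}$ with high probability, and Eq.~(\ref{bad}) gives $\bar\tau=\tau$.

With high probability, all times in $[t_1+\ell,t_1+2\eps^{-10}]$ are typical. In that case, within this interval and before $\bar\tau$, we have $\bar f_t\le C\eps^3$ from $t_1+2\ell$ on. By Lemma~\ref{nf}, $|b_t|\le C_1\eps^3$ from $t_1+2\eps^{-9}$ on, where $C_1\ge1$ does not depend on $L$. Say that the state is \emph{in a valley} if $|\phi|\ge L\eps$ and $|b|\le C_1\eps^3$. Let $\mathcal V$ be the event that a valley is visited during $[t_1+2\ell,t_1+\eps^{-10}]$, or that $\bar\tau\le t_1+\eps^{-10}$.

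\emph{Step 1: motion along a valley is cheap.} We claim that if $\Pb(\mathcal V)\ge1/2$, then
\begin{equation}
\Pb(\bar\tau\le t_1+2\eps^{-10})\ge e^{-\cN(C/L^2+o(1))}.\label{valley}
\end{equation}
In this step the constants do not depend on $L$.

Starting at the first such visit, we apply a predictable control $q(t)\in\mathbb R^P$ with $|q|\le\eps^3$. That is, we pass to the law $\tilde\Pb$ under which the variables $\zeta_i(t)+\xi_i\cdot q(t)$ are independent with distribution function $p$. Under $\tilde\Pb$ the neurons are driven by $M+q$, which we now call $M$. It obeys Eq.~(\ref{forced}) with forcing $f_t+q(t+1)$. The proof of Lemma~\ref{unif} is uniform over driving histories, so Eq.~(\ref{typ}) holds at the typical times of the shifted noise. Since $\ln p'$ has a bounded second derivative, the relative entropy of $\tilde\Pb$ with respect to $\Pb$ is at most $CN\tilde\E\sum_t|q(t)|^2$.

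Let $\nu$ be the axis of the valley, and suppose by symmetry that $\phi_\nu>0$. At typical times, Lemma~\ref{nf} and Eqs.~(\ref{typ}) and (\ref{apriori}) show inductively that $|b_t|+\bar f_t\le C\eps^3$. Thus $\phi$ moves by $O(\eps^3)$ per step. Let $(\tilde\theta_t,X_t)$ be the coordinates, for $P=2$, of the projection of $\bM_t$ on $\{1,\nu\}$. They differ from $(\theta_t,\phi_{t,\nu})$ by $O(\Delta_t^\nu)$. While $X_t\ge L\eps/2$, Eqs.~(\ref{geom}) and (\ref{apriori}) give
\[
\Delta_t^\nu\le C\eps^3/X_t^2\le CX_t/L^3 .
\]
For large $L$, the nearest axis therefore does not change, and $X_t$ varies by less than a factor $2$ over $\ell$ steps.

The projection solves Eq.~(\ref{forced}) with $P=2$, if the effect of the other coordinates is included in the forcing. Both $\cH_1$ and $\cH_\nu$ are even in those coordinates, so this effect is $O((\Delta_t^\nu)^2)$. Since $\cH_\nu$ is also odd in coordinate $\nu$, the effect on that component is $O(X_t(\Delta_t^\nu)^2)$. For $P=2$ we have $b\equiv0$. Put
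\[
B(X)=\frac{\eps^6}{X^3}+\frac{\eps^{17/4}}{X},\qquad q(t+1)=C_2B(X_t)Z(\tilde\theta_t)\,e_\nu .
\]
After a transient of $\ell$ steps, Eq.~(\ref{normal}) for $P=2$ and the second bound in Eq.~(\ref{typ}) give
\[
X_{t+1}-X_t=B(X_t)\big[C_2Z(\tilde\theta_t)^2+O(1+\delta C_2)\big].
\]
Recall that $\langle Z^2\rangle>0$. Take $\delta$ small and $C_2$ large, and then $L$ so large that $|q|\le\eps^3$. By equidistribution, $X$ increases by at least $B(X)$ during every run of a fixed number of steps.

Before $\tau$ we have $X\le C\delta<1$, so $B\ge\eps^{17/4}$. Thus $\tau$ occurs within $\eps^{-5}$ steps, and
\[
\sum_t|q(t)|^2\le C\ell\eps^6+C\int_{L\eps/2}^1B(X)\,dX\le\eps^4\,(C/L^2+o(1)).
\]
We switch the control off if this budget would be exceeded, so the relative entropy $H$ is at most $\cN(C/L^2+o(1))$. For large $N$, the event in Eq.~(\ref{valley}) has $\tilde\Pb$-probability at least $1/3$. By the entropy inequality, its $\Pb$-probability is at least $e^{-3(H+\ln2)}$. This proves the claim.

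\emph{Step 2: reaching a valley costs $\Gamma$.} Suppose now that $\Pb(\mathcal V)<1/2$. If $\mathcal V$ fails and the times are typical, then $|\Phi|<L$ throughout $[t_1+2\eps^{-9},t_1+\eps^{-10}]$. With high probability all the blocks in this interval have $W=o(\omega)$. By (V2), $V$ then decreases at a positive rate until $\Phi$ enters the ball $|\Phi-\Phi^*|\le r$. So this ball is reached with probability at least $1/3$.

On the plane $\Phi=Xe_2+y\hat g$, uniformly on bounded sets, we have
\[
\nabla V=\partial_XV_0\,e_2+\partial_yV_0\,\hat g+o(1),\qquad V_0(X,y)=\frac c4(y^4+2X^2y^2)-\kappa y .
\]
The gradient flow of $V_0$ started at $(2L,0)$ is bounded. It converges to the only critical point, $(0,(\kappa/c)^{1/3})$, while $V_0$ falls from $0$ to $-D\Gamma$. Form a path $\Psi(s)$ that first joins the current state to this trajectory along a segment, of length $O(r)$ and duration $r$, and then follows the trajectory backwards to $2Le_2$. Its duration does not depend on $\alpha$.

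In each block, apply Eq.~(\ref{tilt}) with $2Da=\dot\Psi+\nabla V(\Phi)$. By Eq.~(\ref{euler}), either $\tau_*$ occurs or $\Phi$ follows $\Psi$ within $o(1)$. This happens with probability at least
\[
\exp\Big\{-\cN\Big[\int\frac{|\dot\Psi+\nabla V(\Psi)|^2}{4D}\,ds+o(1)\Big]\Big\}\ge e^{-\cN(\Gamma+Cr+o(1))},
\]
because on the reversed trajectory the integrand is $D^{-1}dV_0/ds+o(1)$.

At the end $\Phi=2Le_2+o(1)$. The state is then in a valley, and it remains there for $2\ell$ steps unless $\tau_*$ occurs. Step 1 therefore applies from this time. Taking $L$ large and $r$ small gives Eq.~(\ref{attempt}), and Theorem~\ref{main} is proved. \qed

\subsection{Proof of Theorem~\ref{onset}}

Let $e_z=(z^{-k-1})_{k\ge0}$ and $G(z)=\cG'(0)e_z$. The operator $\cT'(0)$ is a shift of norm $\lambda$ plus a term of rank one, and $(z-\cT'(0))e_z=(1-G(z))\iota$. Its spectrum in $|z|>\lambda$ thus consists of the roots of $G(z)=1$. At a simple root, put
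\[
\Lambda=-zG'(z),\qquad \sigma=-\tfrac12\cG'''(0)[e_z,e_z,\bar e_z].
\]
The spectral projection of $\iota$ is $(z/\Lambda)e_z$. Since $G$ is proportional to $\beta$, we have $d\ln z/d\ln\beta=1/\Lambda$. We first show that, at $T=T_H$, the only roots are a simple pair $e^{\pm i\Omega_H}$ with $0<\Omega_H<\pi/2$, and that at $z=e^{i\Omega_H}$
\begin{equation}
{\rm Re}(1/\Lambda)>0,\qquad {\rm Re}(\sigma/\Lambda)>0,\qquad {\rm Im}\,\sigma>0 .\label{signs}
\end{equation}

\emph{Case (i).} Put $a=1-1/\tau_{rec}$, $k=U/2$, $d=a-k$ and $x_0=(1-a)/(1-d)$. The hypothesis says that $d+1/a<2$, and it implies $d>0$. In a prescribed field $h(t)$, the variables $x(t)$ and $s(t)$ are independent, so their means obey closed equations \cite{igarashi}. Write $\E x=x_0(1+x_{\rm o}+x_{\rm e})$, with $x_{\rm o}$ odd and $x_{\rm e}$ even in $h$. With $y(t)=\tanh\beta h(t-1)$,
\[
x_{\rm o}(t+1)=d\,x_{\rm o}-ky(1+x_{\rm e}),\qquad x_{\rm e}(t+1)=d\,x_{\rm e}-ky\,x_{\rm o},\qquad \cG=x_0[y(1+x_{\rm e})+x_{\rm o}],
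\]
where the right-hand sides are evaluated at time $t$. Therefore
\[
G(z)=\beta x_0\,\frac{z-a}{z(z-d)} .
\]
At $T_H=ax_0$ the two roots are $e^{\pm i\Omega_H}$, with $2\cos\Omega_H=d+1/a$. Differentiating $G$, and expanding the response to $h(t)=wz^t+\bar w\bar z^t$ to third order, we find
\[
\frac1\Lambda=\frac12-i\,\frac{1-a\cos\Omega_H}{2a\sin\Omega_H},\qquad \sigma=\beta^2(1-E),\qquad
E=\frac{2k^2}{1-d}\,{\rm Re}\frac1{z-d}+\frac{k^2}{(z-d)(z^2-d)} .
\]
We have $|z-d|^2=k/a$. The first term of $E$ is thus $k(1-ad)/(1-d)$, which is less than $k+d(1-a)$. Since $|z^2-d|\ge|z-d|$, the second term has modulus at most $ak$. Hence $|E|<2ak+a(1-a)\le a(2-a)<1$. Also
\[
{\rm Im}[(z-d)(z^2-d)]=\sin\Omega_H\,(1+2\cos\Omega_H)(1/a-1)>0,
\]
so ${\rm Im}\,E<0$. Thus $\sigma$ lies in the open first quadrant and $1/\Lambda$ in the open fourth quadrant, which gives Eq.~(\ref{signs}).

\emph{Case (ii).} The derivatives of $\cG$ at $0$ are averages over fair independent spikes. For such spikes and large $\tau_{fac}$, the recursion for $u$ contracts on average by a factor at most $1-U/4$. The derivatives of order at most three therefore decay exponentially in the largest lag, uniformly in $\tau_{fac}$. Moreover $\E(1/U-u)=O(1/\tau_{fac})$. As $\tau_{fac}\to\infty$, these derivatives converge to $1/U$ times those of a purely depressing synapse with release fraction $1$. Case (i) and Rouch\'e's theorem give the statement on the roots, the limit of $T_H$, and Eq.~(\ref{signs}).

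In both cases $\Omega_H$ is analytic in $\tau_{rec}$, by the implicit function theorem. It is not constant, by the formula of case (i) and the convergence just proved. So for almost every $\tau_{rec}$, the angle $\Omega_H$ belongs to some $\mathcal D(\gamma_0)$ and is a density point of it. Fix such parameters.

\emph{The cycle.} Since $\cT$ is odd, its normal form on the centre manifold is
\[
w\mapsto z_\beta w\,[1-(a_1+ia_2)|w|^2]+O(|w|^5),
\]
with $a_1+ia_2=\sigma/\Lambda$ at $T_H$. By Eq.~(\ref{signs}) and the Neimark--Sacker theorem \cite{iooss}, there is a unique small attracting invariant curve for $T$ slightly below $T_H$. Put $A^2=\ln|z_\beta|/a_1$ and $w=Ae^{\varrho+i\vartheta}$. The curve is a graph $\varrho=O(A^2)$, and the map on it is $\vartheta\mapsto\vartheta+\arg z_\beta-a_2A^2+O(A^4)$. Both estimates hold with any prescribed number of derivatives. The rotation angle $\Omega(\beta)$ is continuous, and its derivative with respect to $\ln\beta$ at the onset is
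\[
\kappa_0=-\frac{{\rm Im}\,\sigma}{a_1|\Lambda|^2}<0 .
\]

We use the Arnold--Moser local conjugacy theorem \cite{herman79}: given $\gamma_0$ and $j$, there is $j'$ such that a circle diffeomorphism with rotation angle in $\mathcal D(\gamma_0)$, and sufficiently $C^{j'}$-close to the corresponding rotation, is conjugate to it by a map that is $C^j$-close to the identity. It applies at every $\beta$ near the onset with $\Omega(\beta)\in\mathcal D(\gamma_0)$, and gives
\[
K(\theta)=A\,(e^{i\theta}e_z+{\rm c.c.})+o(A)\quad\text{in }C^2,\text{ as }A\to0 .
\]
The symmetry $h\mapsto-h$ preserves the curve and commutes with an irrational rotation, so it acts as the rotation by $\pi$. This is (H1). The curve is normally attracting, and its stable bundle is smooth because the base map is a rotation \cite{hps}. This is (H2).

These values of $\beta$ have positive measure, by an argument of Herman \cite{herman77}. The circle map depends differentiably on $\beta$. So $\Omega(\cdot)$ is pointwise Lipschitz wherever the map is $C^1$-conjugate to a rotation, and it sends null sets of such points to null sets. But the image of our set contains the intersection of $\mathcal D(\gamma_0)$ with a one-sided neighbourhood of $\Omega_H$, which has positive measure.

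It remains to find the signs of $\kappa$ and $c$. In the coordinates $(\varrho,\vartheta)$, the derivative of the map along the curve is
\[
I-2A^2\begin{pmatrix}a_1&0\\a_2&0\end{pmatrix}+O(A^4).
\]
Its stable direction therefore tends to $(a_1,a_2)$, and $\psi$ tends to $d\vartheta-(a_2/a_1)\,d\varrho$ on the centre manifold. A small forcing $f$ changes the next value of $\ln w$ by $(1+o(1))f/(\Lambda w)$. Hence
\[
Z(\theta)=\frac{{\rm Im}(\bar\sigma e^{-i\theta})+o(1)}{a_1|\Lambda|^2A}.
\]
To leading order, the coefficient of $e^{i\theta}$ in $\cG(K)$ is $A$. Its coefficient in $\cG''(K)[K',K'']=\cG'''(0)[K,K',K'']+O(A^5)$ is $2i\sigma A^3$. Substitution in Eq.~(\ref{const}) gives
\[
\kappa=\kappa_0+o(1)<0,\qquad c=\frac{2|\sigma|^2A^2}{a_1|\Lambda|^2}\,(1+o(1))>0 .
\]
This proves Theorem~\ref{onset}. \qed

\end{document}
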